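# How much precision can interference fringes alone guarantee?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An error bar on a phase is often computed from the fringe, the mean outcome as a function of the phase, without any further model of the apparatus. We ask how short such an error bar can be if it must be valid for all distributions of bounded, independent outcomes that have the given fringes. We answer this up to constant factors for ideal Ramsey interferometry with $T$ atoms in total, allowing arbitrary entangled probes and measurements. For a fixed phase window, a fixed confidence level and exactly known fringes, the optimal error bar scales as $T^{-2/3}$ with one fringe, as $(\ln T)/T$ with two, and as $1/T$ with three or more. The first rate is attained by Sugiyama's least squares error bar with a suitable probe. The last is attained by outcomes whose logarithms trace a Hilbert curve. That design needs extremely accurate calibration, and we prove that this is unavoidable: if the fringes are known only to inverse-polynomial additive accuracy, no fixed number of them certifies Heisenberg scaling.

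## I. Introduction

Entanglement allows a phase to be estimated with an error of order $1/T$, where $T$ is the total number of particles used. This is the Heisenberg limit (HL), whereas separable probes give $1/\sqrt T$ [1]. Confidence intervals with the HL scaling exist when the full outcome distribution of the apparatus is known [3].

Often much less is known. The experimenter records a fringe, measures a sample mean and inverts the fringe. Sugiyama [2] equipped this procedure with an error bar that is rigorous for finite data, and pointed out that it requires no physical model of the state, dynamics or measurement. The fringe and the range of the outcomes are enough. He also showed that, when the number of trials tends to infinity, the error bar inherits the HL scaling in the number of particles *per trial* from the linearized uncertainty (LU), the usual error-propagation formula.

These two properties suggest a question. If all particles are counted and only fringes are trusted, what precision can be guaranteed? The limit of infinitely many trials cannot answer it, because the HL in $T$ requires few trials. Bounds for a known physical model cannot answer it either, because many different devices share a fringe.

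In this paper we determine the answer, up to constant factors, for ideal Ramsey probes and every number of exactly known fringes. One fringe misses the HL by a power of $T$, two miss it by exactly one logarithm, and three attain it. Section II defines the problem and compares it with earlier work. Section III states the main theorem and outlines its proof. Section IV explains the consequences for the LU and for Greenberger-Horne-Zeilinger (GHZ) probes. Section V treats imperfect calibration and the scope of the assumptions, and Sec. VI is a summary. Complete proofs are in the Appendix.

## II. Preliminaries

### A. Procedures and assumptions

The unknown phase $\phi$ lies in a known closed interval $\Phi$ of length $W$, with $0<W\le\pi/2$. A *setting* is the following experiment.

1. Prepare any state of $N\ge1$ two-level atoms, possibly together with an ancilla.
2. Apply $\exp(i\phi\sigma_3/2)$ to each atom.
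3. Perform any measurement with one real outcome in $[0,1]$.

Any bounded outcome can be rescaled to $[0,1]$, and Step 3 may include classical processing.

A *design* consists of settings $j=1,\dots,k$ and numbers of trials $n_j\ge1$, all fixed in advance. The trials are independent. If setting $j$ uses $N_j$ atoms, the budget is
$$\sum_j n_jN_j\le T .$$
Let $P_{j,\phi}$ be the outcome law of setting $j$, and let $P_\phi=\bigotimes_jP_{j,\phi}^{\otimes n_j}$. The *fringe* of setting $j$ is
$$f_j(\phi):=\int x\,dP_{j,\phi}(x).$$
Fringes need not be injective. For any event $E$, the function $\phi\mapsto P_{j,\phi}(E)$ is a trigonometric polynomial of degree at most $N_j$, with values in $[0,1]$ for all real $\phi$. The same holds for $P_\phi$ with degree at most $T$.

### B. Confidence intervals

A law $Q=\bigotimes_jQ_j^{\otimes n_j}$ is *compatible with* $\phi$ if each $Q_j$ is a law on $[0,1]$ with mean $f_j(\phi)$. An *error bar* is a pair $(\hat\phi,\delta)$ of measurable functions of the full data.

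Fix $0<\epsilon\le1/10$. We call an error bar *certified* if
$$Q\big[\,|\hat\phi-\phi|>\delta\,\big]\le\epsilon \tag{1}$$
for every $\phi\in\Phi$ and every $Q$ compatible with $\phi$. We say that it has *size* $d>0$ if
$$P_\phi[\delta>d]\le\epsilon\quad\text{for every }\phi\in\Phi. \tag{2}$$
Thus the error bar must be correct on every device with the right fringes, but it has to be short only on the device that was designed.

Let $\Delta_k$ be the infimum of the sizes of certified error bars over all designs with at most $k$ settings. We use the notation
$$\ell:=\ln\frac1\epsilon,\qquad \tau:=\frac{\ell}{T},\qquad K:=\frac W\tau .$$
Here $\tau$ is the HL at confidence level $1-\epsilon$, and $K$ is the length of the window in units of that limit. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

Sugiyama's construction [2] is an example with $k=1$. Suppose that $n\ge2$ and that $f'$ does not vanish on $\Phi$. Let $S_n$ and $V_n$ be the sample mean and the unbiased sample variance, and let $\phi^{\rm LS}$ minimize $|S_n-f|$ on $\Phi$. Put $L=\max_\Phi|f''/f'^3|$ and
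$$r=\sqrt{\frac{2V_n}{n}\ln\frac4\epsilon}+\frac{8}{3(n-1)}\ln\frac4\epsilon,\qquad 
\delta^{\rm LS}=\frac{r}{|f'(\phi^{\rm LS})|}+\frac L2r^2 . \tag{3}$$
This radius is called $\delta_2$ in [2]. The proof there, based on the empirical Bernstein inequality [12], shows that $(\phi^{\rm LS},\delta^{\rm LS})$ satisfies (1).

### C. Known results

Imai and Hayashi [3] found asymptotically optimal phase intervals. Walter and Renes [4] and Meyer *et al.* [5] developed general finite-sample bounds. These works assume a known physical model. Reference [5] also gives an example in which a mean is carried by outcomes too rare to observe, which is the mechanism behind our lower bounds.

Du *et al.* [6] recently derived finite-shot expansions for the mean squared error of moment estimators. The expansions involve higher moments of the outcome, and they are not lower bounds over all procedures.

The law of a binary outcome is determined by its mean. The nonadaptive schemes of Higgins *et al.* [7] and of Kimmel, Low and Yoder [8] therefore give certified HL scaling, using of order $\ln T$ settings. Pezzè and Smerzi [9] found exponents containing $3^{-k}$, as in our Theorem 2, for cascades of squeezed states. Their exponents describe a particular adaptive protocol with a trusted model.

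Several of our tools are classical. Changing a mean by rare contamination goes back to Bahadur and Savage [10]; see [11] for recent optimal intervals for a bounded mean. Our tests use products of e-values [13]. The limits on the decay of band-limited functions are due to Paley and Wiener [14] and Ingham [15]. Probes with tails of the form $e^{-c\sqrt{N|t|}}$ already appear, asymptotically, in [3]. Encoding a real parameter along a space-filling curve [16] is an idea of Shannon [17].

To our knowledge, the quantities $\Delta_k$ have not been studied before.

## III. Results

**Theorem 1.** *Let $0<W\le\pi/2$, $0<\epsilon\le1/10$ and $K\ge2$. For the designs of Sec. II, with exactly known fringes,*
$$
\begin{aligned}
c\,\tau K^{1/3}&\le\Delta_1\le C\,\tau K^{1/3},\\
c\,\tau\ln K&\le\Delta_2\le C\,\tau\ln K,\\
c\,\tau&\le\Delta_k\le C\,\tau\qquad(k\ge3).
\end{aligned}
$$
*For $K$ larger than an absolute constant, the first upper bound is attained by the error bar (3) with a suitable setting.*

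In the original variables, the limit for one fringe is of order
$$W^{1/3}\left(\frac{\ln(1/\epsilon)}{T}\right)^{2/3}.$$
No choice of state, observable, estimator or concentration inequality improves this rate. In particular, least squares with the empirical Bernstein inequality is optimal up to a constant. The theorem also shows that the smallest number of fringes that certifies the HL scaling is three.

We outline the proof, which is given in Appendices A–C.

*One fringe.* A competing device at phase $\phi$ can copy the outcome law that our device has at another phase $z$. It repairs the mean by occasionally returning $0$ or $1$. The repair cannot be detected with the required confidence if its probability is much smaller than $\ell/n$. For $n\ge\ell$, only about $n/\ell$ levels of the fringe can therefore be resolved, and $d\gtrsim W\ell/n$. Quantum mechanics gives a second bound, $d\gtrsim\sqrt{\ell/n}/N\ge\tau\sqrt{n/\ell}$. The two bounds meet at $n/\ell\approx K^{2/3}$.

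*Two fringes.* Near zero, the repair is cheap in only one direction. A tiny mean is easily raised, but Markov's inequality prevents it from lying far below the observed values.

Let $Y$ be a phase estimate with resolution $1/A$. An outcome proportional to $e^{AY}$ then certifies a lower bound on $\phi$, and one proportional to $e^{-AY}$ certifies an upper bound. For the means to be close to the typical outcomes, $Y$ must have exponential tails, and this costs of order $A\ln A$ atoms.

The main part of the lower bound shows that every good two-fringe design has this structure on a long subinterval. A logarithmic integral inequality then forces the extra logarithm.

*Three fringes.* The test by Markov's inequality needs only the following property. For any two well-separated phases, taken in either order, some log-fringe is substantially larger at the first than at the second.

This holds if the three log-fringes have a constant sum and trace a self-avoiding curve in the resulting plane. A Hilbert curve stays self-avoiding while moving only a distance of order $\sqrt s$ in $s$ steps. Tails of the form $e^{-\sqrt{A|t|}}$ are then sufficient, and they cost only of order $A$ atoms.

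## IV. Analysis

### A. Relation to the LU

The proof gives an explicit bound for any single setting used $n$ times. A certified error bar of size $d$ satisfies
$$d>\frac{W}{6\lceil10n/\ell\rceil}. \tag{4}$$
This holds however many atoms are used and however small the variance is.

The setting of Appendix C 2 has $\sqrt{\operatorname{Var}X}/|f'|\le C/N$ throughout the window, so its LU has the HL scaling in $N$. By the asymptotic result of [2], so does $\delta^{\rm LS}$ as $n\to\infty$.

Equation (4) tells us how late this regime begins. For $n\ge\ell$ it gives $d>W\ell/(66n)$. A size $d\le\lambda\sqrt{\ell/n}/N$ therefore requires
$$n>\ell\left(\frac{NW}{66\lambda}\right)^2 .$$
On a fixed window, the number of trials must grow as $N^2$. The total cost then grows as $N^3$ while the error falls as $N^{-2}$, which explains the exponent $2/3$.

### B. Example: Ramsey interferometer with a GHZ state

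The parity fringe of a GHZ state can be injective on $\Phi$ only if $N\le\pi/W$. For any single setting with $N\le\pi/W$, Appendix B 2 shows that
$$d\ge\tfrac1{10}\,\tau K^{1/2}. \tag{5}$$
On a fixed window this is the $1/\sqrt T$ scaling. The optimal single fringe improves $K^{1/2}$ to $K^{1/3}$. It does so by keeping the fringe broad and using the additional atoms to reduce the variance.

The simulations in [2] have $W=\pi/400$ and $N\le100$, so $NW\le\pi/4$. The enhancement seen there is consistent with our bounds, since the obstruction of Sec. IV A concerns $NW\gg1$.

## V. Discussion

### A. Imperfectly known fringes

Our designs with two and three fringes use very small outcomes, so the accuracy of the calibration matters. Let $0<\gamma<1/2$. Define $\Delta_{k,\gamma}$ like $\Delta_k$, but require (1) whenever the mean of each $Q_j$ is within $\gamma$ of $f_j(\phi)$.

**Theorem 2.** *For $W$, $\epsilon$ and $K$ as in Theorem 1 and every $k\ge1$,*
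$$\Delta_{k,\gamma}\ge\frac{\tau\,K^{1/3^{k}}}{51\,k\sqrt{\ln(e/\gamma)}} .$$
*On the other hand, $\Delta_{3,\gamma}\le C\tau$ whenever $\gamma\le e^{-\sqrt K}$.*

If $k$ is fixed and $\gamma$ is an inverse power of $K$, the HL is missed by a power of $K$. To attain it, the number of calibrated digits must itself grow as a power of $K$. The extreme calibration needed by our three-fringe design is therefore a feature of every design that attains the HL with a fixed number of fringes. Schemes such as [8] tolerate constant calibration errors by letting $k$ grow. We do not claim that the exponent $1/3^k$ is optimal for $k\ge2$.

### B. What is being trusted

Our lower bounds concern an experimenter who trusts only the fringes, the range of the outcomes, and that trials are independent and identically distributed within each setting. The competing laws in (1) need not come from $N$-atom interferometers.

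Additional knowledge can change the answer. For example, suppose that the variance $\sigma^2$ of the setting in Appendix C 2 is also trusted. By the Chebyshev and Hoeffding inequalities, the median of $\lceil8\ell\rceil$ trials lies within $2\sigma$ of $f(\phi)$ with probability at least $1-\epsilon$. This gives size $O(\tau)$ with a single setting. The factor $K^{1/3}$ is thus the price of having to learn the variance from the data.

Choosing adaptively among $k$ fixed settings does not change the three rates. Such a protocol can be simulated by first taking $\lfloor T/N_j\rfloor$ trials of every setting, which at most doubles the budget for $k\le2$.

## VI. Summary

We determined, up to absolute constants, the precision that exactly known fringes can guarantee for ideal Ramsey probes with bounded outcomes. Relative to the HL, the loss is $K^{1/3}$ for one fringe, $\ln K$ for two, and a constant for three or more. Sugiyama's error bar attains the first rate with a suitable probe. With inverse-polynomial calibration accuracy, no fixed number of fringes attains the HL.

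## Appendix

Appendix A contains two lemmas for the lower bounds. Appendices B and C prove the lower and upper bounds of Theorem 1, and Appendix D proves Theorem 2.

## Appendix A: Two lemmas

The first lemma is a quantitative form of the Paley–Wiener condition.

**Lemma 1.** *Let $q$ be a trigonometric polynomial of degree at most $N$, with $0\le q\le1$ and $q(0)>0$. For every $y>0$,*
$$\int_{-\infty}^\infty\frac{\ln(1/q(t))}{t^2+y^2}\,dt\le\pi N+\frac\pi y\ln\frac1{q(0)} .$$

*Proof.* By the Fejér–Riesz theorem, $q(t)=|p(e^{it})|^2$ for a polynomial $p$ of degree at most $N$ with no zeros in the open unit disc. Put $r=e^{-y}$. The Poisson formula gives
$$\frac y\pi\int_{-\infty}^\infty\frac{\ln q(t)}{t^2+y^2}\,dt=\ln|p(r)|^2 .$$
Each zero $\omega$ of $p$ satisfies $|\omega|\ge1$ and $\omega\ne1$, so $\operatorname{Re}\frac1{\omega-1}\ge-\frac12$. Hence
$$\left|\frac{\omega-r}{\omega-1}\right|\ge1+(1-r)\operatorname{Re}\frac1{\omega-1}\ge\frac{1+r}2\ge\sqrt r .$$
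Multiplying over the zeros gives $|p(r)|^2\ge e^{-Ny}q(0)$. $\square$

Now fix a design and a certified error bar of size $d$. For $z\in\Phi$, let $G_z$ be the event $\{|\hat\phi-z|\le\delta\le d\}$. If $Q$ is compatible with $\phi$ and $|z-\phi|>2d$, then (1) and (2) give
$$P_z(G_z)\ge1-2\epsilon,\qquad Q(G_z)\le\epsilon . \tag{A1}$$

Put $m_j:=10n_j/\ell$, so that
$$m_jN_j\le10/\tau . \tag{A2}$$
Let $\mathcal A(P,Q)=\int\sqrt{dP\,dQ}$ be the affinity of two laws. For $z,\phi\in\Phi$ define
$$D_j(z,\phi):=m_j\inf_{Q_j}\big[-\ln\mathcal A(P_{j,z},Q_j)\big],$$
where $Q_j$ ranges over laws on $[0,1]$ with mean $f_j(\phi)$. This quantity measures the evidence that data from phase $z$ provide against phase $\phi$. It is not symmetric.

**Lemma 2.** *Let $z,\phi\in\Phi$, $\mu=f_j(z)$ and $\nu=f_j(\phi)$.*

*(a) If $\mu=\nu$, then $D_j(z,\phi)=0$. Otherwise,*
$$D_j(z,\phi)\le\frac{m_j}2\ln\frac{1-\mu}{1-\nu}\quad(\nu>\mu),\qquad D_j(z,\phi)\le\frac{m_j}2\ln\frac\mu\nu\quad(\nu<\mu).$$
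*In particular, $D_j(z,\phi)\le m_j|\mu-\nu|$ if $\nu$ lies between $\mu$ and $1/2$.*

*(b) If $N_j|z-\phi|\le1$, then $D_j(z,\phi)\le m_jN_j^2(z-\phi)^2/4$. In particular, $D_j(z,\phi)\le25s^2/m_j$ if $|z-\phi|\le s\tau$ and $m_j\ge10s$.*

*(c) If $|z-\phi|>2d$, then $\sum_jD_j(z,\phi)>1$.*

*Proof.* (a) If $\mu=\nu$, take $Q_j=P_{j,z}$. If $\nu>\mu$, give $P_{j,z}$ the weight $(1-\mu)^{-1}(1-\nu)$ and put the remaining mass at $1$. If $\nu<\mu$, give it the weight $\nu/\mu$ and put the remaining mass at $0$. The mixture has mean $\nu$, and its affinity with $P_{j,z}$ is at least the square root of that weight. The last assertion follows from $\ln(1+x)\le x$.

(b) Take $Q_j=P_{j,\phi}$ and purify the probe. The generator of the phase has spectrum in $[-N_j/2,N_j/2]$. The states at $z$ and $\phi$ therefore have overlap at least $1-N_j^2(z-\phi)^2/8$. For any measurement, the affinity of the outcome laws is at least this overlap [18]. Now use $-\ln(1-x)\le2x$ for $0\le x\le1/2$. The second assertion follows from (A2).

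(c) Let $Q$ be compatible with $\phi$. Applying the Cauchy–Schwarz inequality on $G_z$ and on its complement, (A1) gives $\mathcal A(P_z,Q)\le(1+\sqrt2)\sqrt\epsilon$. Affinities multiply over independent trials, so
$$\sum_jD_j(z,\phi)\ge\frac{10}\ell\Big[\frac\ell2-\ln(1+\sqrt2)\Big]>1,$$
where we used $\ell\ge\ln10$. $\square$

## Appendix B: Lower bounds in Theorem 1

Throughout this appendix we put
$$R:=d/\tau,\qquad h:=3d,\qquad M:=600R^2 .$$

### 1. Any number of fringes

We first recover the HL in the form
$$R\ge1/20 . \tag{B1}$$
This is clear if $d>W/8$, since $K\ge2$. Otherwise let $z$ be the midpoint of $\Phi$ and put $q(t)=P_{z+t}(G_z)$. By (A1), $q(0)\ge4/5$, and $q(t)\le\epsilon$ for $2d<|t|\le4d$. Lemma 1 with $y=2d$ gives
$$\frac\ell d\,(\arctan2-\arctan1)\le\pi T+\frac\pi{2d}\ln\frac54 .$$
The left side is at least $0.32\,\ell/d$, and the last term is at most $0.16\,\ell/d$. Hence $R\ge0.16/\pi>1/20$.

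It follows that $M\ge3/2$ and $M\ge30R$. Lemma 2(b) with $s=3R$ now gives
$$D_j(z,\phi)<\tfrac12\quad\text{if }m_j>M\text{ and }|z-\phi|\le h. \tag{B2}$$

### 2. One fringe

Cut $[0,1]$ into $2\lceil m_1\rceil$ equal closed cells. If two numbers lie in the same cell, one of them lies between the other and $1/2$. By Lemma 2(a), two phases whose fringe values share a cell have $D_1\le1/2$ in at least one order.

Take a grid of spacing $h$ in $\Phi$ with more than $W/h$ points. By Lemma 2(c), no two of its fringe values share a cell. Therefore
$$W/h<2\lceil m_1\rceil , \tag{B3}$$
which is Eq. (4).

If $h\le W$, then (B2) and Lemma 2(c) force $m_1\le M$. Equation (B3) then gives $K<6R\lceil M\rceil\le7200R^3$. If $h>W$, then $R>K/3$. In both cases
$$R\ge K^{1/3}/20 . \tag{B4}$$

To prove Eq. (5), suppose that $N_1\le\pi/W$. If $h\le W/\pi$, then Lemma 2(b,c) and (A2) give
$$1<\frac{m_1N_1^2h^2}4\le\frac{5\pi h^2}{2W\tau}.$$
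If $h>W/\pi$, use $W\ge\tau$. Either way $h\ge\sqrt{W\tau}/\pi$, and (5) follows.

### 3. Two fringes

We prove $R\ge c\ln K$. By (B1) we may assume that $K$ exceeds a large absolute constant. We may also assume $R\le\ln K$, and then $h\le W$.

*Step 1: neither setting has many trials.* By (B2) and Lemma 2(c), $m_1$ and $m_2$ cannot both exceed $M$. Suppose that $m_2>M\ge m_1$. Then $D_1>1/2$, in both orders, for every pair of phases at distance $h$.

In particular $f_1(z+h)-f_1(z)$ never vanishes, so by continuity it has constant sign. The values of $f_1$ on the grid are thus monotone, and neighbors do not share a cell. Hence no two of them share a cell. This gives (B3) and (B4), which is more than we need. The case $m_1>M\ge m_2$ is symmetric, so from now on $m_1,m_2\le M$.

*Step 2: both fringes stay near an end of their range on a long interval.* Put $\theta=1/(4M)$. Divide $[0,1]$ into two end classes, $[0,\theta)$ and $(1-\theta,1]$, and inner classes that are intervals of length at most $\theta/M$. This can be done with $B\le4M^2+3\le6M^2$ classes.

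By Lemma 2(a), two values of $f_j$ in one inner class give $D_j\le1/2$ in both orders. Two values in one end class give $D_j\le1/4$ in at least one order.

Consider a pair of classes that are not both end classes. By Lemma 2(c), the set of phases at which $(f_1,f_2)$ lies in this pair has diameter at most $2d$. There are at most $B^2$ such sets.

Cut $\Phi$ into $4B^2$ equal closed intervals of length $w$. For large $K$,
$$\frac{w}{8hM^2}\ge\frac{cK}{R^{13}}\ge\sqrt K . \tag{B5}$$
In particular $w>2d$, so each of the above sets meets at most two of the intervals. Some interval $J=[z_-,z_+]$ therefore meets none of them.

By continuity, each fringe stays in a single end class on $J$. Replacing an outcome $x$ by $1-x$ if necessary, we may assume that $f_1,f_2<\theta$ on $J$. Lemma 2(a) then gives
$$D_j(z,\phi)\le\tfrac14\quad\text{if }z,\phi\in J\text{ and }f_j(z)\le f_j(\phi). \tag{B6}$$

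*Step 3: one fringe grows exponentially.* Let $z,z+h\in J$. By (B6) and Lemma 2(c), the increments $f_1(z+h)-f_1(z)$ and $f_2(z+h)-f_2(z)$ cannot both be nonnegative, and they cannot both be nonpositive. They are therefore nonzero and have opposite signs. By continuity these signs do not depend on $z$.

Label the settings so that the increment of $f_1$ is positive. Then $D_2(z+h,z)\le1/4$, and so
$$D_1(z+h,z)>\tfrac34 . \tag{B7}$$
Lemma 2(a) yields
$$f_1(z)\le e^{-1/m_1}f_1(z+h)\qquad(z,z+h\in J). \tag{B8}$$

*Step 4: the probability of an event decays exponentially.* Let $\zeta$ maximize $f_1$ on $[z_+-2h,\,z_+-h]$. Note that $f_1(\zeta)>f_1(\zeta-h)\ge0$. Define
$$E=\{x:x>f_1(\zeta)\},\qquad q(t)=P_{1,\zeta+h-t}(E).$$
We claim that
$$q(0)\ge\frac1{2M},\qquad q(t)\le\exp\Big(-\frac{t}{2hm_1}\Big)\quad\Big(4h\le t\le\frac w2\Big). \tag{B9}$$

For the first inequality we may assume $q(0)<1$. Conditioned on the complement of $E$, the law $P_{1,\zeta+h}$ has mean at most $f_1(\zeta)<\theta$. Mixing in a point mass at $1$, with weight at most $\theta$, brings its mean to $f_1(\zeta)$. The resulting law has affinity at least $\sqrt{(1-\theta)(1-q(0))}$ with $P_{1,\zeta+h}$. By (B7),
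$$\frac34<\frac M2\Big[\ln\frac1{1-\theta}+\ln\frac1{1-q(0)}\Big]\le\frac14+\frac M2\ln\frac1{1-q(0)} .$$
Thus $q(0)>1-e^{-1/M}\ge1/(2M)$.

For the second inequality, start from $\zeta+h-t\in J$ and move to the right in steps of $h$ until reaching $[z_+-2h,\,z_+-h]$. This takes at least $t/h-2\ge t/(2h)$ steps. By (B8) and the choice of $\zeta$,
$$f_1(\zeta+h-t)\le e^{-t/(2hm_1)}f_1(\zeta).$$
Markov's inequality completes the proof of (B9).

*Step 5: the logarithmic integral.* Apply Lemma 1 to $q$ with $y=4hM^2\ge4h$, keeping only the range $y\le t\le w/2$. In this range $t^2+y^2\le2t^2$. Equations (B5) and (B9) give
$$\frac{\ln K}{8hm_1}\le\frac1{4hm_1}\ln\frac w{2y}\le\pi N_1+\frac{\pi\ln(2M)}{4hM^2}.$$
By (A2), $hm_1N_1\le30R$. Using $m_1\le M$, $\ln(2M)\le M$ and (B1), we conclude that
$$\ln K\le240\pi R+2\pi\le280\pi R .\qquad\square$$

## Appendix C: Upper bounds in Theorem 1

For bounded $K$, the midpoint of $\Phi$ with $\delta=W/2$ is sufficient. We therefore assume that $K$ exceeds a large absolute constant.

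Put $b=\lfloor\pi/(2W)\rfloor$, so that $\pi/4\le bW\le\pi/2$. A block of $b$ atoms, restricted to the span of $|g\rangle^{\otimes b}$ and $|e\rangle^{\otimes b}$, acts as one atom with phase $b\phi$. After a known offset, this phase lies in $\Phi_0=[-\pi/4,\pi/4]$. The budget in blocks is $T/b\ge K\ell/2$.

It thus suffices to work on $\Phi_0$ with at most $K\ell/2$ atoms, and to obtain the sizes
$$CK^{-2/3},\qquad C\,\frac{\ln K}K,\qquad \frac CK$$
for one, two and three fringes. Dividing by $b$ then gives Theorem 1.

### 1. Probe states

We use a periodic version of Ingham's product construction [15].

**Lemma 3.** *Let $A\ge2$ and $\alpha\in\{1/2,1\}$. There are an $N$-atom state and a measurement with an outcome $Z$ on the circle, such that the error $t=Z-\phi\in(-\pi,\pi]$ has an even density independent of $\phi$, and*
$$\mathbb E\exp\big[(A|t|)^\alpha\big]\le C_0:=4\pi e^3 .$$
*One can take $N\le CA$ for $\alpha=1/2$, and $N\le CA\ln A$ for $\alpha=1$.*

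*Proof.* Put $A'=e\pi A$ and $a_l=\lceil A'l^{-1/\alpha}\rceil$ for integers $1\le l\le A'^{\,\alpha}$. Define coefficients $\psi_\nu$ by
$$\chi_a(t)=\frac1a\sum_{\nu=0}^{a-1}e^{i\nu t},\qquad\prod_l\chi_{a_l}(t)=\sum_{\nu=0}^N\psi_\nu e^{i\nu t}.$$
The degree is $N=\sum_l(a_l-1)\le A'\sum_ll^{-1/\alpha}$, which satisfies the stated bounds.

Let $|\nu\rangle$ be the symmetric state with $\nu$ excited atoms. Prepare the normalized state proportional to $\sum_\nu\psi_\nu|\nu\rangle$. On the symmetric subspace, perform the covariant measurement $|e_Z\rangle\langle e_Z|\,dZ/2\pi$, where $|e_Z\rangle=\sum_\nu e^{i\nu Z}|\nu\rangle$. The density of $t$ is proportional to $\prod_l|\chi_{a_l}(t)|^2$.

We have $1\ge|\chi_a(t)|^2\ge1-(a-1)^2t^2/2$ and $\sum_l(a_l-1)^2\le2A'^2$. The product is therefore at least $1-A'^2t^2$, and its integral over $(-\pi,\pi]$ is at least $1/A'$.

Also $|\chi_a(t)|\le\pi/(a|t|)$ for $0<|t|\le\pi$. Every index $l\le(A|t|)^\alpha$ occurs in the product and satisfies $|\chi_{a_l}(t)|\le1/e$. The density is thus at most $e^2A'\exp[-2(A|t|)^\alpha]$, and
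$$\mathbb E\exp\big[(A|t|)^\alpha\big]\le\pi e^3\int_{-\infty}^\infty e^{-|s|^\alpha}ds\le4\pi e^3 .\qquad\square$$

### 2. One fringe

Use Lemma 3 with $\alpha=1/2$, and output $X=(1+\sin Z)/2$. Since $x^2\le24e^{\sqrt x}$ for $x\ge0$, we have $\mathbb Et^2\le C/A^2$. Hence
$$f(\phi)=\frac{1+v\sin\phi}2,\qquad v=\mathbb E\cos t\ge1-\frac C{A^2},\qquad\sigma^2:=\operatorname{Var}X\le\frac C{A^2}.$$
For large $A$, both $1/f'$ and $L$ are bounded on $\Phi_0$ by absolute constants.

Choose $n=\lceil\ell K^{2/3}\rceil$ and $A=cK^{1/3}$, with $c$ small enough that $nN\le K\ell/2$. The error bar (3) is certified, so it remains to bound its size.

The variables $U_i=(X_i-f(\phi))^2$ lie in $[0,1]$ and have mean $\sigma^2$, so $\mathbb Ee^{U_i}\le e^{2\sigma^2}$. By Markov's inequality, with probability at least $1-\epsilon$,
$$(n-1)V_n\le\sum_iU_i\le2n\sigma^2+\ell .$$
On this event $V_n\le CK^{-2/3}$. Equation (3) then gives $r\le CK^{-2/3}$ and $\delta^{\rm LS}\le CK^{-2/3}$.

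### 3. Two fringes

The next lemma is used for both two and three fringes. It allows a calibration error $\gamma$, with $\gamma=0$ in Theorem 1. Put $\Gamma=14$, so that $\Gamma>2+\ln(2C_0^2)$.

**Lemma 4.** *Let $k\le3$, and let $A$ and $\alpha$ be as in Lemma 3. Suppose that $u_1,\dots,u_k:\Phi_0\to(-\infty,0]$ satisfy, for all $z,\phi\in\Phi_0$,*

*(i) $|u_j(z)-u_j(\phi)|\le(A|z-\phi|)^\alpha$ for every $j$;*

*(ii) $\max_j\,[u_j(z)-u_j(\phi)]\ge\Gamma$ whenever $|z-\phi|>d$.*

*Then some design with $k$ settings has a certified error bar of size $d$. It uses at most $C\ell A$ atoms if $\alpha=1/2$, and at most $C\ell A\ln A$ atoms if $\alpha=1$. The conclusion holds with any calibration error $0\le\gamma\le\min_{j,\phi}e^{u_j(\phi)}$.*

*Proof.* Use Lemma 3 with $2A$ in place of $A$. Let $Y$ be the point of $\Phi_0$ nearest to $Z$ on the circle. For $\phi\in\Phi_0$, the triangle inequality gives $|Y-\phi|\le2|t|$. By (i),
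$$\mathbb E_\phi\exp|u_j(Y)-u_j(\phi)|\le C_0 . \tag{C1}$$
Setting $j$ outputs $X_j=e^{u_j(Y)}\in(0,1]$. Run each setting $n=\lceil\ln(3/\epsilon)\rceil\le2\ell$ times, and define
$$I=\Big\{\phi\in\Phi_0:\ \prod_{i=1}^nX_{j,i}\le\frac3\epsilon\,\big(f_j(\phi)+\gamma\big)^n\ \text{for all }j\Big\}.$$
Let $[\hat\phi-\delta,\hat\phi+\delta]$ be the smallest closed interval containing $I$. If $I$ is empty, put $\hat\phi=\delta=0$.

Suppose the outcomes are independent and nonnegative, with means at most $f_j(\phi)+\gamma$. Markov's inequality and a union bound give $\phi\in I$ with probability at least $1-\epsilon$. The error bar is therefore certified.

To bound its size, let the data have law $P_z$. Equation (C1) gives
$$f_j(\phi)+\gamma\le2C_0e^{u_j(\phi)},\qquad\mathbb E_zX_j^{-1}\le C_0e^{-u_j(z)} .$$
By Markov's inequality again, with probability at least $1-\epsilon$,
$$\prod_iX_{j,i}\ge\frac\epsilon3\Big(\frac{e^{u_j(z)}}{C_0}\Big)^n\quad\text{for all }j .$$
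On this event, every $\phi\in I$ satisfies
$$u_j(z)-u_j(\phi)\le\frac2n\ln\frac3\epsilon+\ln(2C_0^2)<\Gamma\quad\text{for all }j.$$
By (ii), $I\subset[z-d,z+d]$, so $\delta\le d$. $\square$

For two fringes take
$$\alpha=1,\qquad u_1(\phi)=A(\phi-\pi/4),\qquad u_2(\phi)=A(-\phi-\pi/4).$$
Conditions (i) and (ii) hold with $d=\Gamma/A$. The choice $A=cK/\ln K$ meets the budget for small $c$, and gives $d\le C(\ln K)/K$.

### 4. Three fringes

The discrete Hilbert curve [16] visits each point of a $2^p\times2^p$ grid exactly once, by unit steps. Each aligned block of $4^a$ consecutive points fills a $2^a\times2^a$ subgrid. Let $H(s)=(H_1(s),H_2(s))$ be its linear interpolation, parametrized by length. We need two consequences:
$$\|H(s)-H(s')\|_\infty\le6\sqrt{|s-s'|}, \tag{C2}$$
$$\|H(s)-H(s')\|_\infty\ge1\quad\text{if }|s-s'|>2. \tag{C3}$$

For distinct integers $s,s'$, choose the least $a\ge0$ with $4^a\ge|s-s'|$. The two points lie in the same block or in consecutive blocks. Their distance is therefore at most $2\cdot2^a\le4\sqrt{|s-s'|}$. For real parameters with $|s-s'|\ge1$, rounding them toward each other costs at most $2$. For $|s-s'|<1$, the distance is at most $|s-s'|$. This proves (C2).

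If $|s-s'|>2$, the two points lie on grid edges with no common vertex. Such edges are at distance at least $1$, which proves (C3).

Put $\eta=(24\Gamma)^2/A$ and $s=(\phi+\pi/4)/\eta$. Take $p$ large enough that $H(s)$ is defined for all $\phi\in\Phi_0$. Define
$$(v_1,v_2,v_3)(\phi)=2\Gamma\,\big(H_1(s),\,H_2(s),\,-H_1(s)-H_2(s)\big),\qquad u_j=v_j-\max_{\Phi_0}v_j .$$
By (C2),
$$|u_j(z)-u_j(\phi)|\le24\Gamma\sqrt{|z-\phi|/\eta}=\sqrt{A|z-\phi|},$$
so (i) holds with $\alpha=1/2$.

The three differences $u_j(z)-u_j(\phi)$ sum to zero. If $|z-\phi|>2\eta$, one of them has modulus at least $2\Gamma$ by (C3). The largest of them is then at least $\Gamma$. Thus (ii) holds with $d=2\eta$.

The choice $A=cK$ meets the budget for small $c$, and gives $d\le C/K$. Since $\Delta_k\le\Delta_3$ for $k\ge3$, Theorem 1 is proved. $\square$

## Appendix D: Proof of Theorem 2

In Appendix C 4 we may take $c\le2/\pi$. Each $u_j$ has maximum zero, so condition (i) gives $u_j\ge-\sqrt{\pi A/2}\ge-\sqrt K$. Lemma 4 then proves the upper bound.

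For the lower bound, fix an error bar of size $d=R\tau$ that is certified with calibration error $\gamma$. In the definition of $D_j$, allow all laws with mean within $\gamma$ of $f_j(\phi)$. Lemma 2 and (B1) remain valid, with the same proofs. The claimed bound decreases with $k$, so we may assume that there are exactly $k$ settings. Order them so that $m_1\le\dots\le m_k$, and put $\Lambda=\ln(e/\gamma)$.

For setting $j$, divide $[0,1]$ into classes as follows. Two classes are $[0,\gamma]$ and $[1-\gamma,1]$. The others are intervals on which $\ln[x/(1-x)]$ varies by at most $1/(km_j)$. The number of classes can be taken to be
$$B_j\le2km_j\Lambda+3 .$$
If $f_j(z)$ and $f_j(\phi)$ share a class, then $D_j(z,\phi)\le1/(2k)$. For an end class this follows by taking $Q_j=P_{j,z}$. For the other classes it follows from Lemma 2(a).

Define
$$s_i=3R\,B_1\cdots B_i\ge\frac3{20}\qquad(0\le i\le k).$$
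Suppose that $s_i\le K$. Then $\Phi$ contains $B_1\cdots B_i+1$ points with spacing $3d$, spanning a length $s_i\tau$. Two of them, say $z$ and $\phi$, share a class for every $j\le i$. These settings contribute at most $1/2$ to the sum in Lemma 2(c). Hence $i<k$, and some $j>i$ has $D_j(z,\phi)>1/(2k)$.

By Lemma 2(b), either $m_j<10s_i$ or $m_j<50ks_i^2$. In both cases $m_{i+1}\le m_j\le70ks_i^2$. Consequently
$$B_{i+1}\le140k^2\Lambda s_i^2+3\le\lambda^2s_i^2,\qquad\lambda:=17k\sqrt\Lambda .$$
We have shown that $s_i\le K$ implies both $i<k$ and $\lambda s_{i+1}\le(\lambda s_i)^3$.

There is therefore a first index $i\le k$ with $s_i>K$. Since $\lambda s_0=3\lambda R\ge1$, iteration gives
$$K<\lambda s_i\le(3\lambda R)^{3^i}\le(3\lambda R)^{3^k}.$$
Thus $R\ge K^{1/3^k}/(51k\sqrt\Lambda)$. $\square$

## References

[1] V. Giovannetti, S. Lloyd, and L. Maccone, Advances in quantum metrology, Nat. Photonics **5**, 222 (2011).

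[2] T. Sugiyama, Precision-guaranteed quantum metrology, arXiv:1407.8065.

[3] H. Imai and M. Hayashi, Fourier analytic approach to phase estimation, arXiv:0810.5602.

[4] M. Walter and J. M. Renes, Lower bounds for quantum parameter estimation, arXiv:1310.2155.

[5] J. J. Meyer, S. Khatri, D. Stilck França, J. Eisert, and P. Faist, Quantum metrology in the finite-sample regime, arXiv:2307.06370.

[6] S. Du, S. Liu, W. Li, L. Pezzè, A. Smerzi, and Q. He, Finite-shot sensitivity for moment estimation in quantum metrology, arXiv:2606.25920.

[7] B. L. Higgins, D. W. Berry, S. D. Bartlett, M. W. Mitchell, H. M. Wiseman, and G. J. Pryde, Demonstrating Heisenberg-limited unambiguous phase estimation without adaptive measurements, arXiv:0809.3308.

[8] S. Kimmel, G. H. Low, and T. J. Yoder, Robust calibration of a universal single-qubit gate-set via robust phase estimation, arXiv:1502.02677.

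[9] L. Pezzè and A. Smerzi, Quantum phase estimation algorithm with Gaussian spin states, arXiv:2010.04001.

[10] R. R. Bahadur and L. J. Savage, The nonexistence of certain statistical procedures in nonparametric problems, Ann. Math. Statist. **27**, 1115 (1956).

[11] J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith, A triply efficient finite-sample confidence interval for bounded means, arXiv:2607.18661.

[12] A. Maurer and M. Pontil, Empirical Bernstein bounds and sample variance penalization, in *Proceedings of COLT* (2009).

[13] A. Ramdas and R. Wang, Hypothesis testing with e-values, arXiv:2410.23614.

[14] R. E. A. C. Paley and N. Wiener, *Fourier Transforms in the Complex Domain* (American Mathematical Society, 1934).

[15] A. E. Ingham, A note on Fourier transforms, J. London Math. Soc. **9**, 29 (1934).

[16] D. Hilbert, Über die stetige Abbildung einer Linie auf ein Flächenstück, Math. Ann. **38**, 459 (1891).

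[17] C. E. Shannon, Communication in the presence of noise, Proc. IRE **37**, 10 (1949).

[18] C. A. Fuchs and C. M. Caves, Mathematical techniques for quantum communication theory, Open Syst. Inf. Dyn. **3**, 345 (1995).
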